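\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}
\title{A short proof of the error bound for the $L_1$ penalized LAD estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Wang's theorem that the $L_1$ penalized least absolute deviation estimator has $L_2$ error $O(\sqrt{k\log p/n})$ in sparse linear regression, with no moment condition on the noise. The proof uses no covering numbers, symmetrization, contraction theorem or concentration inequality for suprema. One elementary step, which replaces the loss of an observation by a random linear function, takes their place. We keep the original assumptions and numerical constants and obtain a smaller exceptional probability. One design constant in the original bound has to be changed: an example shows that the bound is false as printed, and that the corrected dependence on that constant is sharp.
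\end{abstract}

\section{Introduction}
Consider the linear model
\[
Y=X\beta+z,
\]
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ matrix with $p\geq n$ and $\|X_j\|_2^2=n$ for every $j$. The support $T$ of $\beta$ has $k$ elements, $1\leq k<n$. The errors $z_1,\dots,z_n$ are independent continuous random variables with median $0$, and may have heavy tails. The $L_1$ penalized least absolute deviation ($L_1$ PLAD) estimator is any minimizer
\[
\hat\beta\in\arg\min_{\gamma\in R^p}\ \|Y-X\gamma\|_1+\lambda\|\gamma\|_1 .
\]

Wang \cite[Theorem 1]{W} gave an explicit bound of order $\sqrt{k\log p/n}$ for $\|\hat\beta-\beta\|_2$, with a penalty that does not depend on the noise distribution. (All references to \cite{W} are to the arXiv version.) The difficulty is to control the loss uniformly over a cone of possible error vectors. In \cite{W} this is approached through an $\epsilon$-net of sparse vectors, a decomposition of the error into blocks, and a separate treatment of large and small errors.

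The shortest earlier route to this rate that we know goes through empirical process theory. One localizes by convexity, symmetrizes, applies the contraction theorem of Ledoux and Talagrand \cite[Theorem 4.12]{LT}, and derives a tail bound from a concentration inequality or from exponential moments. See van de Geer \cite{vdG}, Belloni and Chernozhukov \cite{BC}, and Alquier, Cottet and Lecu\'e \cite{ACL}. We keep the localization from this approach, and we take the cone argument from \cite{BRT,W}.

This paper makes two contributions. (1) We replace the empirical process tools by a single comparison, Lemma \ref{compare}. Its proof rests on the observation that, as far as one observation is concerned, the supremum over all parameters can be bounded by evaluating its loss at \emph{one point that does not depend on it}. The error bound then follows from Jensen's and Markov's inequalities, without quoting any result from the literature. (2) We correct the statement. The bound in \cite{W} has an $L_2$ restricted eigenvalue $\eta_k^l$ in the denominator, and in that form it is false. We prove it with the squared $L_1$ restricted eigenvalue $(\kappa_k^l)^2$ in that place, and show that this power cannot be lowered. Both quantities are required in \cite{W} to stay away from $0$, so the near oracle rate asserted there is obtained in full.

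Section 2 recalls the penalty level. Section 3 states the assumptions, the lemmas and the main theorem. Section 4 gives the counterexample to the printed bound, and Section 5 contains the proofs.

\section{Choice of Penalty}
Fix $c>1$ and let $S=X'\sign(z)$. As in \cite{W}, we use the penalty $\lambda=2c\sqrt{n\log p}$ and work on the event
\[
\mathcal E=\{\lambda\geq c\|S\|_\infty\},
\]
which is a standing assumption in Section 3 of that paper. The signs of the $z_i$ are independent and uniform, so Hoeffding's inequality \cite{H} and a union bound give $P(\mathcal E^c)\leq 2p\,e^{-2\log p}=2/p$. This estimate is needed only if one wants a statement that does not mention $\mathcal E$.

\section{Properties of the Estimator}
Write $h=\hat\beta-\beta$, $\bar C=(c-1)/(c+1)$ and $D=1+1/\bar C$. For $u\in R^p$, let $u_1^*\geq\dots\geq u_p^*$ be the ordered absolute values of its coordinates, and put
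\[
N(u)=\max_{|J|=k}\|u_J\|_2=\Big(\sum_{j\leq k}(u_j^*)^2\Big)^{1/2}.
\]
Throughout, $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)'$ is a vector of independent uniform signs, independent of everything else.

\subsection{Conditions on design matrix $X$}
Let $\Delta$ be the cone of all $u\in R^p$ such that $\|u_J\|_1\geq\bar C\|u_{J^c}\|_1$ for some $J$ with $|J|\leq k$. If some $J$ has this property, so does the set of the $k$ largest coordinates. The design constants of \cite{W} can therefore be written as
\[
\kappa_k^l=\min_{0\neq u\in\Delta}\frac{\|Xu\|_1}{nN(u)},\qquad
\eta_k^l=\min_{0\neq u\in\Delta}\frac{\|Xu\|_2}{\sqrt nN(u)},\qquad
\lambda_k^u=\max_{0<\|u\|_0\leq k}\frac{\|Xu\|_2^2}{n\|u\|_2^2}.
\]
We abbreviate the first two to $\kappa$ and $\eta$. Note that $\kappa\leq\eta\leq1\leq\lambda_k^u$.

The factor $n$ in $\lambda_k^u$ is missing from the definition in \cite{W}, but it is used in the proof of Lemma 3 there. Without it one has $\lambda_k^u\geq n$, and condition (\ref{size}) below can never hold.

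\subsection{Important Lemmas}
The first lemma carries all the uniformity that we need.

\begin{lemma}\label{compare}
Let $f_1,\dots,f_n$ be independent random $1$-Lipschitz functions on $R$ with $f_i(0)=0$ and $Ef_i(t)\leq0$ for all $t$. For every nonempty bounded $W\subset R^n$ and every convex nondecreasing $\Psi:R\to R$,
\[
E\,\Psi\Big(\sup_{t\in W}\sum_{i=1}^nf_i(t_i)\Big)\leq E\,\Psi\Big(\sup_{t\in W}\sum_{i=1}^n\varepsilon_it_i\Big).
\]
\end{lemma}

\begin{remark}
Symmetrization followed by \cite[Theorem 4.12]{LT} gives this inequality with a factor $2$ in front of the second supremum, so the gain lies mainly in the direct proof. Changing one coordinate at a time is the scheme of \cite{LT}, and the chord bound is Hoeffding's \cite{H}. The evaluation point $b$ in our proof is analogous to the prediction of the minimax forecaster for absolute loss; see \cite[Section 2]{CS}. A contraction principle without symmetrization, for centered scalar random coefficients, is given in \cite[Corollaries 6 and 7]{KC}. In Lemma \ref{compare} the functions themselves are random.
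\end{remark}

The condition on the noise is that of \cite{W}: for some $a>0$ and all $i$,
\begin{equation}\label{scale}
P(z_i\geq x)\leq\frac1{2+ax}\quad\text{and}\quad P(z_i\leq-x)\leq\frac1{2+ax}\qquad\text{for all }x\geq0.
\end{equation}
The errors need not be identically distributed. As in \cite{W}, integrating (\ref{scale}) bounds the expected loss from below by
\[
\phi(t)=\int_0^{|t|}\frac{as}{2+as}\,ds .
\]
This function is even, convex, $1$-Lipschitz and increasing in $|t|$.

\begin{lemma}\label{mean}
Under (\ref{scale}), $E(|z_i-t|-|z_i|)\geq\phi(t)$ for all $t$. Moreover, $\phi(t)\geq at^2/8$ for $|t|\leq3/a$.
\end{lemma}

\subsection{Main Theorem}
Let $C_2>1$ and $C_1=1+2C_2\sqrt{\lambda_k^u}$, and set
\[
\delta=\frac{\lambda\sqrt k}{n}+C_1\Big(1.25+\frac1{\bar C}\Big)\sqrt{\frac{2k\log p}{n}}
=\sqrt{\frac{2k\log p}{n}}\Big(c\sqrt2+1.25C_1+\frac{C_1}{\bar C}\Big).
\]
The sample size condition of \cite{W}, divided by $\sqrt n$, reads
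\begin{equation}\label{size}
\delta<\frac{3}{16}\kappa .
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{scale}) and (\ref{size}). Outside an event of probability at most $p^{-4k(C_2^2-1)-k}$, whenever $\mathcal E$ holds, every $L_1$ PLAD estimator satisfies $N(\hat\beta-\beta)<16\delta/(a\kappa^2)$ and
\begin{equation}\label{bound}
\|\hat\beta-\beta\|_2\leq\sqrt{\frac{2k\log p}{n}}\ \frac{16(c\sqrt2+1.25C_1+C_1/\bar C)}{a(\kappa_k^l)^2}\ \sqrt{1+\frac1{\bar C}} .
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{W} has the larger exceptional probability $2p^{-4k(C_2^2-1)+1}$, and has $\eta_k^l$ in place of $(\kappa_k^l)^2$. The two statements are otherwise the same. Since $\|h\|_\infty\leq N(h)$, we also recover the variable selection result \cite[Theorem 2]{W} with the same correction: every $j$ with $|\beta_j|\geq16\delta/(a\kappa^2)$ has $\hat\beta_j\neq0$.
\end{remark}

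When the entries of $X$ are not too large, the same proof gives a bound in terms of the $L_2$ restricted eigenvalue.

\begin{theorem}\label{bounded}
If, in addition, $16D\sqrt k\,\delta\max_{i,j}|X_{ij}|\leq3\eta^2$, then the conclusions of Theorem \ref{main} hold with $\eta^2$ in place of $\kappa^2$.
\end{theorem}

\section{A Counterexample}
The constant $\eta$ enters the proof in \cite{W} through Lemma 7 there, which asserts that $\sum_i|x_i|\min(|x_i|,U)\geq\|x\|_2^2$ whenever $\|x\|_1<nU/2$. This fails for $x=(2U,0,\dots,0)$ and $n\geq5$. The next result shows that the printed bound itself fails. It plays no part in the proof of Theorem \ref{main}.

\begin{proposition}\label{example}
Fix $c>1$, $C_2=2$ and $0<\tau<1/2$. There is a sequence of models with $n\to\infty$, $p=2n$, $k=1$, $\lambda_k^u=1$ and i.i.d.\ errors satisfying (\ref{scale}) with $a=1$, such that $\eta\to1$, $\kappa\to\tau$, condition (\ref{size}) holds for large $n$, and
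\[
P\Big(\|\hat\beta-\beta\|_2\geq\frac{c}{\tau^2}\sqrt{\frac{\log p}{n}}\Big)\to1 .
\]
\end{proposition}

In these models $P(\mathcal E)\to1$. For large $n$, the bound printed in \cite{W} is at most $M\sqrt{\log p/n}$ with $M$ depending only on $c$, so it is violated when $\tau$ is small. For the same reason, $\kappa^2$ in (\ref{bound}) cannot be replaced by $\eta^2$, or by $\kappa^q$ with $q<2$, whatever the numerical constant.

\section{Proofs}
\subsection{Technical Lemmas}
We need two standard estimates. The second uses the Gaussian linearization found, for example, in \cite{HKZ}.

\begin{lemma}\label{cone}
For $u\in\Delta$ and $w\in R^p$, we have $w'u\leq D\,N(w)N(u)$.
\end{lemma}
\begin{proof}
By rearrangement and Cauchy--Schwarz,
\[
w'u\leq\sum_jw_j^*u_j^*\leq N(w)N(u)+w_k^*\sum_{j>k}u_j^*.
\]
Now use $w_k^*\leq N(w)/\sqrt k$ and $\sum_{j>k}u_j^*\leq\sum_{j\leq k}u_j^*/\bar C\leq\sqrt kN(u)/\bar C$.
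\end{proof}

\begin{lemma}\label{mgf}
For $0<\theta<1$, we have $E\exp\{\theta N(X'\varepsilon)^2/(2n\lambda_k^u)\}\leq p^k(1-\theta)^{-k/2}$.
\end{lemma}
\begin{proof}
Let $B$ consist of $k$ columns of $X$, multiplied by $\sqrt{\theta/(n\lambda_k^u)}$, and let $g$ be an independent standard normal vector in $R^k$. Since $\cosh x\leq e^{x^2/2}$,
\[
Ee^{\|B'\varepsilon\|_2^2/2}=Ee^{\varepsilon'Bg}\leq Ee^{\|Bg\|_2^2/2}\leq Ee^{\theta\|g\|_2^2/2}=(1-\theta)^{-k/2}.
\]
Sum over the at most $p^k$ choices of columns.
\end{proof}

\subsection{Proof of Lemma \ref{compare}}
We replace $f_i(t_i)$ by $\varepsilon_it_i$ for $i=1,\dots,n$ in turn, and show that no step decreases the expectation. At step $i$, condition on the other terms. Their sum $A(t)=\sum_{j<i}\varepsilon_jt_j+\sum_{j>i}f_j(t_j)$ is a bounded function on $W$, independent of $(f_i,\varepsilon_i)$. Define numbers $m$ and $b$ by
\[
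m+b=\sup_{t\in W}\{A(t)+t_i\},\qquad m-b=\sup_{t\in W}\{A(t)-t_i\}.
\]
Then $A(t)\leq m-|t_i-b|$ on $W$. As $f_i$ is $1$-Lipschitz, it follows that
\[
\sup_{t\in W}\{A(t)+f_i(t_i)\}\leq m+f_i(b).
\]
The variable $f_i(b)$ lies in $[-|b|,|b|]$ and has mean at most $0$. On this interval $y\mapsto\Psi(m+y)$ lies below its chord, which is affine and nondecreasing. Hence
\[
E\Psi(m+f_i(b))\leq\frac{\Psi(m+b)+\Psi(m-b)}2=E\Psi\Big(\sup_{t\in W}\{A(t)+\varepsilon_it_i\}\Big).
\]
This completes step $i$ and proves the lemma.

\subsection{Proof of Lemma \ref{mean}}
For $t\geq0$ we have $|z_i-t|-|z_i|=\int_0^t(1-2\cdot1_{\{z_i\geq s\}})\,ds$. Take expectations and apply (\ref{scale}). For $t<0$, replace $z_i$ by $-z_i$. For the second claim, $\phi(t)/t^2=\int_0^1av/(2+a|t|v)\,dv$ decreases in $|t|$, and at $|t|=3/a$ it equals $a(3-2\log2.5)/9>a/8$.

\subsection{Proof of Theorems \ref{main} and \ref{bounded}}
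Let $r=16\delta/(a\kappa^2)$ and $K=\{u\in\Delta:N(u)=r\}$, and put $F(u)=\|z-Xu\|_1-\|z\|_1$. Suppose that $\mathcal E$ holds. Convexity of the $L_1$ norm and the minimality of $\hat\beta$ give
\[
-\frac\lambda c\|h\|_1\leq-S'h\leq F(h)\leq\lambda(\|h_T\|_1-\|h_{T^c}\|_1).
\]
Thus $h\in\Delta$ and $F(h)\leq\lambda\sqrt kN(h)$. If $N(h)<r$, then Lemma \ref{cone} with $w=u=h$ gives $\|h\|_2\leq\sqrt D\,r$, which is (\ref{bound}). If $N(h)\geq r$, take $u=rh/N(h)$. Since $F$ is convex and $F(0)=0$, we find that
\begin{equation}\label{bad}
F(u)\leq\lambda\sqrt k\,r\quad\text{for some }u\in K.
\end{equation}
It remains to bound the probability of (\ref{bad}).

By (\ref{size}), $\kappa r<3/a$. So for every $u\in K$, Jensen's inequality and Lemma \ref{mean} give
\begin{equation}\label{jensen}
\sum_{i=1}^n\phi((Xu)_i)\geq n\phi\Big(\frac{\|Xu\|_1}n\Big)\geq n\phi(\kappa r)\geq\frac{na\kappa^2r^2}8=2n\delta r.
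\end{equation}
Define
\[
f_i(t)=\frac{\phi(t)-|z_i-t|+|z_i|}2,\qquad Z=\sup_{u\in K}\sum_{i=1}^nf_i((Xu)_i).
\]
By Lemma \ref{mean}, the $f_i$ satisfy the assumptions of Lemma \ref{compare}. On the event (\ref{bad}), inequality (\ref{jensen}) and the definitions of $\delta$ and $C_1$ yield
\[
Z\geq(n\delta-\lambda\sqrt k)\,r\geq Z_0:=2C_2Dr\sqrt{2nk\lambda_k^u\log p}.
\]
On the other hand, $\sup_{u\in K}\varepsilon'Xu\leq DrN(X'\varepsilon)$ by Lemma \ref{cone}. Take
\[
\theta=1-\frac1{4C_2^2},\qquad\Psi(x)=\exp\Big\{\frac{\theta\max(x,0)^2}{2n\lambda_k^uD^2r^2}\Big\}.
\]
Markov's inequality, Lemma \ref{compare} with $W=XK$, and Lemma \ref{mgf} give
\[
P(Z\geq Z_0)\leq\frac{E\Psi(DrN(X'\varepsilon))}{\Psi(Z_0)}\leq\frac{p^k(2C_2)^k}{p^{(4C_2^2-1)k}}\leq p^{-4k(C_2^2-1)-k}.
\]
The last step uses $2C_2\leq C_1\leq\sqrt n\,\delta\leq p$, where $\delta<1$ by (\ref{size}). This proves Theorem \ref{main}.

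For Theorem \ref{bounded}, take $r=16\delta/(a\eta^2)$ instead. Every $u\in K$ has $\|u\|_1\leq D\sqrt k\,r$, so $\|Xu\|_\infty\leq3/a$. Lemma \ref{mean} then gives $\sum_i\phi((Xu)_i)\geq a\|Xu\|_2^2/8\geq2n\delta r$. This replaces (\ref{jensen}), and the rest of the proof is unchanged.

\subsection{Proof of Proposition \ref{example}}
Let $n=2\ell$ and $\beta=e_1$, and let the $z_i$ be symmetric with $P(z_i\geq x)=1/(2+x)$ for $x\geq0$. Take
\[
X=\begin{pmatrix}v&0\\0&\sqrt2\,V\end{pmatrix},\qquad v=(v_1,2\tau,\dots,2\tau)'\in R^\ell,
\]
where $v_1\in(0,\sqrt n]$ is chosen so that $\|v\|_2^2=n$. Here $V$ is an $\ell\times(p-1)$ matrix of signs whose distinct columns have inner products at most $3\sqrt{\ell\log p}$ in absolute value. A random sign matrix has this property with positive probability, by Hoeffding's inequality and a union bound. All columns of $X$ have squared norm $n$, so $\lambda_1^u=1$.

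Let $u\in\Delta$ have its largest coordinate at $j$. Then $N(u)=|u_j|$ and $\|u\|_1\leq D|u_j|$, so $|X_j'Xu|\geq(1-o(1))nN(u)$ uniformly in $u$. By Cauchy--Schwarz, $\eta\to1$. If $j\geq2$, the same bound gives $\sqrt2\|Xu\|_1\geq(1-o(1))nN(u)$. If $j=1$, then $\|Xu\|_1\geq\|v\|_1N(u)$, with equality at $u=e_1$. Since $\|v\|_1/n\to\tau<1/2$, we get $\kappa\to\tau$. Also $\delta\to0$, so (\ref{size}) holds for large $n$.

The objective function separates over the two blocks. Hence $h_1$ minimizes the convex function
\[
G(t)=\sum_{i\leq\ell}|z_i-v_it|+\lambda|1+t|.
\]
Put $s=\lambda/(2n\tau^2)=c\tau^{-2}\sqrt{\log p/n}$, which is less than $1$ for large $n$. Almost surely,
\[
G'(-s)=\lambda-\sum_{i\leq\ell}v_i\sign(z_i+v_is).
\]
This variable has variance at most $n$. Since $E\sign(z_i+y)=y/(2+y)\leq y/2$ for $y\geq0$, its mean is at least $\lambda-\sqrt n-n\tau^2s=\lambda/2-\sqrt n$. As $\lambda/\sqrt n\to\infty$, Chebyshev's inequality shows that $G'(-s)>0$ with probability tending to $1$. On that event $h_1\leq-s$, and so $\|h\|_2\geq s$.

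\begin{thebibliography}{10}
\bibitem{ACL} P. Alquier, V. Cottet and G. Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.}, 47:2117--2144, 2019.

\bibitem{BC} A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.}, 39:82--130, 2011.

\bibitem{BRT} P. J. Bickel, Y. Ritov and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732, 2009.

\bibitem{CS} N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429.

\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52):1--6, 2012.

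\bibitem{KC} E. M. Khribch and B.-E. Ch\'erief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{vdG} S. A. van de Geer. High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.}, 36:614--645, 2008.

\bibitem{W} L. Wang. $L_1$ penalized LAD estimator for high dimensional linear regression. arXiv:1202.6347, 2012. Journal version: \emph{J. Multivariate Anal.}, 120:135--151, 2013.
\end{thebibliography}

\end{document}
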